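# A Lipschitz Continuous Sequential Quadratic Programming Method for Potentially Infeasible Mathematical Programs

Claude

*Autonomous unpublished manuscript*

The search direction of a sequential quadratic programming (SQP) method need not be a Lipschitz function of the iterate, even under the Mangasarian–Fromovitz constraint qualification. We show that this defect can be removed, and we determine the cost. Assume that the problem has Lipschitz first derivatives and that the Hessian approximations are bounded and uniformly positive definite. For each $\eta\in(0,\frac12]$ we construct a direction that is within relative error $\eta$ of the exact penalty SQP direction and is Lipschitz in the iterate and in the first derivatives. Neither feasibility nor a constraint qualification is needed. If the iterates of the resulting method are bounded, one of their cluster points is stationary in the sense of J. V. Burke (*J. Math. Anal. Appl.* **139** (1989), 319–351).

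When the violation of $m$ constraints is measured in an $\ell_p$-norm, our Lipschitz constant with respect to the Jacobian is optimal in the worst case, up to an absolute factor. Its order is $1/\eta$ for $p=2$, $\sqrt{\log m}/\eta$ for $p=\infty$, and $\sqrt m/\eta$ for $p=1$.

We also prove that a Lipschitz multifunction between Hilbert spaces, with convex graph and nonempty closed values, has a selection with the same Lipschitz constant. For Euclidean norms, near a feasible point at which the constraint qualification holds, this gives Lipschitz directions that satisfy the linearized constraints exactly, with a constant free of the dimensions.

## 1. INTRODUCTION

This paper concerns the nonlinear program

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C \text{ and } x\in X .$$

The sets $C\subset\mathbb R^m$ and $X\subset\mathbb R^n$ are nonempty, closed and convex. The functions $f$ and $g$ are $C^1$, and $\nabla f$ and $g'$ are Lipschitz on $X$ with a constant $L>0$. The space $\mathbb R^n$ carries the Euclidean norm $\|\cdot\|$ and $\mathbb R^m$ carries an arbitrary norm $|\cdot|$. The constraint violation at $x\in X$ is $\varphi(x):=\operatorname{dist}(g(x)\,|\,C)$. We do not suppose that it vanishes anywhere.

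The Wilson–Han–Powell method takes its direction from the subproblem

$$\text{minimize } \nabla f(x)^Td+\tfrac12d^THd\quad\text{subject to } g(x)+g'(x)d\in C,\ \ x+d\in X, \tag{1.1}$$

which may be inconsistent. Burke and Han [7] restore consistency by shifting $C$. Burke [5] instead enlarges $C$ to a collar $C+\kappa\mathbb B$. His argument for the collar is stability: the resulting direction is continuous wherever a constraint qualification holds [5, Corollary 9.6]. For inequality constraints, Facchinei, Kungurtsev, Lampariello and Scutari [10] improved this to Hölder continuity with exponent $\frac12$, again under a constraint qualification.

There are two obstacles to going further. First, Robinson [19] gave a strictly convex quadratic program that satisfies the Mangasarian–Fromovitz condition and whose solution is not Lipschitz in the data. Second, without a qualification the collared region may have no continuous selection at all. For $g(x)=x^2+1$ and $C=(-\infty,0]$, the collared constraint at a small $x\ne0$ reads $xd\le-\lambda\rho|x|$, where $\lambda,\rho>0$ are the parameters of [5]. Every admissible direction therefore jumps at the point of least violation.

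The known remedies each give something up. Rank conditions yield Lipschitz solutions but exclude degenerate problems; see [15]. The reformulation in [1] replaces a consistent quadratic program by a more conservative one. Smoothing with a fixed parameter moves the stationary points.

We ask how stable a direction can be if it must remain faithful to the SQP direction and nothing is assumed about the constraints. Our reference is the solution $\bar d$ of the exact penalty subproblem [6, 8, 11]

$$\text{minimize } \mu\nabla f(x)^Td+\tfrac12d^THd+\operatorname{dist}(g(x)+g'(x)d\,|\,C)\quad\text{subject to } x+d\in X, \tag{1.2}$$

where $\mu\in[0,1]$ is the reciprocal of the penalty parameter. The vector $\bar d$ solves a collared subproblem whose collar radius is its own linearized violation. If $\mu>0$ and (1.1) with the matrix $H/\mu$ has a multiplier of dual norm at most $1/\mu$, then $\bar d$ is the solution of that subproblem. Put

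$$K_p(m):=\begin{cases} m^{1/p-1/2}, & 1\le p\le2,\\ \big(\min\{p,\,2+\log m\}-1\big)^{1/2}, & 2\le p\le\infty.\end{cases} \tag{1.3}$$

For matrices $H$ with eigenvalues in a fixed compact subinterval of $(0,\infty)$, we prove the following.

**(A)** For $0<\eta\le\frac12$ there is an explicit direction $d$ with $\|d-\bar d\|\le\eta\|\bar d\|$ that is Lipschitz in $x$ on all of $X$. The constant does not depend on $n$, $C$, $X$ or $\mu$ (Theorems 3.9 and 4.1, Corollary 4.3). The associated method has the subsequential convergence properties established in [5] (Theorem 6.1).

**(B)** For the $\ell_p$-norm and $H=I$, the Lipschitz constant of $d$ with respect to the Jacobian can be taken at most $7K_p(m)/\eta$. In the worst case over $n$ and $C$, no function of the subproblem data with relative error $\eta$ does better, apart from an absolute factor (Theorem 7.1).

**(C)** An $\ell$-Lipschitz multifunction between Hilbert spaces, with convex graph and nonempty closed values, has an $\ell$-Lipschitz selection (Theorem 8.1). Consequently, for Euclidean norms and near a feasible point satisfying the constraint qualification, the direction in (A) can be corrected to satisfy the constraints of (1.1), with a Lipschitz constant free of $m$ and $n$ (Theorem 8.7).

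The closest results to (C) that we know are the Steiner selection, whose constant grows with the dimension [2, Chap. 9; 17], and Dontchev's theorem [9], which gives continuous and calm selections in infinite dimensions.

Several of our tools are borrowed. Regularizing the multiplier is the device of stabilized SQP [21] and of Nesterov's smoothing [16]. What is particular here is that its weight is tied to the square of the step being computed. The lower bound combines Lindenstrauss's averaging of derivatives [14] with Euclidean sections, as in the work on Lipschitz extension in [12]. The reduction of (C) to an inequality on weighted graphs is in the spirit of Ball [3].

Section 2 recalls the stationarity conditions. The direction is constructed in Section 3 and shown to be Lipschitz in Section 4. Sections 5 and 6 treat the algorithm and its convergence. Section 7 contains the lower bound, and Section 8 the selection theorem.

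We use the following notation.

- $|\cdot|_0$ is the norm dual to $|\cdot|$, and $\mathbb B$ is the closed unit ball of the space at hand. For a linear map, $\|\cdot\|$ is the operator norm.
- $N(z\,|\,Z)$ is the normal cone to a convex set $Z$ at $z$, and $\partial$ is the convex subdifferential [20].
- $h:=\operatorname{dist}(\cdot\,|\,C)$, and $h^*$ is its conjugate. Thus $h^*(y)<\infty$ implies $|y|_0\le1$.

## 2. STATIONARITY CONDITIONS FOR NLP

For $x\in X$ and $j\in\{0,1\}$, let

$$M_j(x):=\{y\in N(g(x)\,|\,C+\varphi(x)\mathbb B): -j\nabla f(x)-g'(x)^Ty\in N(x\,|\,X)\}.$$

**DEFINITION 2.1** [5, Definition 2.8]. A feasible point $x$ is a *Kuhn–Tucker point* if $M_1(x)\neq\emptyset$, and a *Fritz John point* if $M_0(x)\ne\{0\}$. An infeasible point $x\in X$ is an *external stationary (ES) point* if $M_0(x)\ne\{0\}$, and a *strong ES point* if in addition $M_1(x)\ne\emptyset$. Points of these four kinds are called *stationary*.

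The constraint qualification of [5] is the condition $M_0(x)=\{0\}$. By [5, (2.7)], each $y\in\partial h(u)$ satisfies

$$y\in N(u\,|\,C+h(u)\mathbb B),\qquad |y|_0\le1,\qquad |y|_0=1\ \text{ if } u\notin C. \tag{2.2}$$

Fix $0<\gamma\le\Gamma$. Let $\Omega$ be the set of all $\omega=(x,c,b,A,H)$ with $x\in X$, $c\in\mathbb R^n$, $b\in\mathbb R^m$, $A\in\mathbb R^{m\times n}$, and $H$ symmetric with eigenvalues in $[\gamma,\Gamma]$. Let $\bar d(\omega)$ be the minimizer over $X-x$ of

$$q(d):=c^Td+\tfrac12d^THd+h(b+Ad). \tag{2.3}$$

We abbreviate the data $(x,\mu\nabla f(x),g(x),g'(x),H)$ of (1.2) to $(x,\mu,H)$. The vector $\bar d$ is characterized by the existence of a *multiplier* $\bar y$ with

$$\bar y\in\partial h(b+A\bar d),\qquad -(c+H\bar d+A^T\bar y)\in N(x+\bar d\,|\,X). \tag{2.4}$$

Strong convexity, and (2.4) tested against the point $x\in X$, give

$$\theta(\omega):=q(0)-q(\bar d)\ge\tfrac12\gamma\|\bar d\|^2,\qquad \|\bar d\|\le(\|c\|+\|A\|)/\gamma. \tag{2.5}$$

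**LEMMA 2.6.** *If $\mu>0$ and $\bar d(x,\mu,H)=\bar d(x,0,H)=0$, then $x$ is a Kuhn–Tucker point or a strong ES point.*

*Proof.* By (2.2) and (2.4), a multiplier of the first subproblem, divided by $\mu$, lies in $M_1(x)$. A multiplier of the second lies in $M_0(x)$, and it is nonzero if $x$ is infeasible. ∎

## 3. THE MODIFIED SUBPROBLEMS

The norm on $\mathbb R^m$ enters our estimates through a single number.

**DEFINITION 3.1.** A norm $\nu$ on $\mathbb R^m$ is *$K$-admissible* if $\nu\le|\cdot|_0$ and

$$\langle \xi-\xi',v-v'\rangle\ge K^{-2}|\xi-\xi'|_0^2\quad\text{whenever } v\in\partial(\tfrac12\nu^2)(\xi),\ v'\in\partial(\tfrac12\nu^2)(\xi'). \tag{3.2}$$

**LEMMA 3.3.** *Every norm $|\cdot|$ has an admissible $\nu$ with $K=\sqrt m$. For the $\ell_p$-norm one can take $K=K_p(m)$ if $p\le2$, and $K=eK_p(m)$ if $p>2$.*

*Proof.* A Euclidean norm $\nu$ with $\nu\le|\cdot|_0\le K\nu$ is $K$-admissible. John's theorem supplies one with $K=\sqrt m$. For $p\le2$, take $\nu=m^{1/2-1/p}\|\cdot\|_2$.

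For $p>2$, let $r:=\min\{p,2+\log m\}$, and let $\nu$ be the norm dual to the $\ell_r$-norm. Then $\nu\le|\cdot|_0\le m^{1/r-1/p}\nu\le e\nu$. By [4], the function $\frac12\nu^2$ is strongly convex with respect to $\nu$ with modulus $1/(r-1)$. This gives (3.2). ∎

Fix a $K$-admissible norm $\nu$, a tolerance $\eta\in(0,\frac12]$, and a multiplier estimate $\hat y$ with $|\hat y|_0\le1$. The choice $\hat y=0$ is allowed. For $t\ge0$ set

$$h_t(u):=\max_y\{\langle y,u\rangle-h^*(y)-\tfrac12\gamma t^2\nu(y-\hat y)^2\}.$$

Since $\nu(y-\hat y)\le2$ on the domain of $h^*$,

$$h-2\gamma t^2\le h_t\le h. \tag{3.4}$$

Let $d_t(\omega)$ be the unique solution of

$$Q_t(\omega):\qquad\text{minimize } c^Td+\tfrac12d^THd+h_t(b+Ad)\quad\text{subject to } x+d\in X .$$

Thus $d_0=\bar d$. For $t>0$, conjugate duality gives

$$h_t(u)=\min_s\{\operatorname{dist}(u\,|\,C+s)+\langle\hat y,s\rangle+\nu_0(s)^2/(2\gamma t^2)\},$$

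where $\nu_0$ is dual to $\nu$. So $Q_t(\omega)$ may shift $C$, as in [7], but it pays for the shift.

The set $\partial h_t(u)$ consists of the maximizers in the definition of $h_t(u)$. Hence $d=d_t(\omega)$ if and only if there are $y$ and $v$ with

$$b+Ad-\gamma t^2v\in\partial h^*(y),\qquad v\in\partial(\tfrac12\nu^2)(y-\hat y),\qquad -(c+Hd+A^Ty)\in N(x+d\,|\,X).$$

Here $|y|_0\le1$, and when $t=0$ the vector $y$ may be any multiplier in (2.4). Let $(d,y,v)$ and $(d',y',v')$ be such triples for $(\omega,t)$ and $(\omega',t')$. The monotonicity of $\partial h^*$ and of the normal cone gives

$$\langle y-y',(b+Ad)-(b'+A'd')\rangle\ge\gamma\langle y-y',t^2v-t'^2v'\rangle, \tag{3.5}$$

$$\langle (c+Hd+A^Ty)-(c'+H'd'+A'^Ty'),\ (x+d)-(x'+d')\rangle\le0. \tag{3.6}$$

It is essential for what follows that $K$ does not appear in the next lemma.

**LEMMA 3.7.** *For $\omega\in\Omega$, $t,t'\ge0$, and any multiplier $\bar y$ in (2.4),*

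$$\|d_t(\omega)-d_{t'}(\omega)\|\le2|t-t'|\qquad\text{and}\qquad\|d_t(\omega)-\bar d(\omega)\|\le\tfrac12t\,|\bar y-\hat y|_0 .$$

*Proof.* Take $\omega'=\omega$, and put $a:=\nu(y-\hat y)$ and $a':=\nu(y'-\hat y)$. Since $v\in\partial(\frac12\nu^2)(y-\hat y)$, we have $\langle y-\hat y,v\rangle=a^2$ and $\langle y'-\hat y,v\rangle\le aa'$. The symmetric relations hold for $v'$. Therefore

$$\langle y-y',t^2v-t'^2v'\rangle\ge(a-a')(t^2a-t'^2a').$$

By (3.6), the left side of (3.5) is at most $-\gamma\|d-d'\|^2$. Consequently

$$\|d-d'\|^2\le(a'-a)(t^2a-t'^2a')=(t-t')^2aa'-(ta-t'a')^2 .$$

The first assertion follows because $a,a'\le2$. For the second, take $t'=0$ and $y'=\bar y$. The middle expression is then $t^2a(a'-a)\le t^2a'^2/4$. ∎

By Lemma 3.7, the map $t\mapsto\frac12\eta\|d_t(\omega)\|$ is a contraction of $[0,\infty)$ with factor $\eta$. Hence the equation

$$t=\tfrac12\eta\,\|d_t(\omega)\| \tag{3.8}$$

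has a unique solution $t(\omega)$, to which successive substitution converges linearly. The *modified direction* is

$$d(\omega):=d_{t(\omega)}(\omega).$$

**THEOREM 3.9.** *For every $\omega\in\Omega$ and every multiplier $\bar y$, the direction $d=d(\omega)$ satisfies*

(1) $\ \frac45\|\bar d\|\le\|d\|\le\frac43\|\bar d\|$,

(2) $\ \|d-\bar d\|\le\frac13\eta\,|\bar y-\hat y|_0\,\|\bar d\|\le\eta\|\bar d\|$,

(3) $\ q(0)-q(d)\ge(1-2\eta^2)\,\theta(\omega)$.

*Proof.* Lemma 3.7 and (3.8) give $\|d-\bar d\|\le\frac14\eta|\bar y-\hat y|_0\|d\|\le\frac14\|d\|$. This implies (1) and then (2). By (3.4) and the optimality of $d$ for $Q_t(\omega)$ with $t=t(\omega)$,

$$q(d)-q(\bar d)\le2\gamma t^2=\tfrac12\gamma\eta^2\|d\|^2\le\tfrac89\gamma\eta^2\|\bar d\|^2 .$$

Now (3) follows from (2.5). ∎

*Remark.* By (1), the directions $d$ and $\bar d$ have the same zeros. By (2), $d-\bar d=o(\|\bar d\|)$ along any sequence on which the error in the multiplier estimate tends to zero, even though $\eta$ is fixed.

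## 4. THE LIPSCHITZ CONTINUITY OF $d(\omega)$

In this section $\nu$, $\eta$ and $\hat y$ are held fixed.

**THEOREM 4.1.** *Let $\omega,\omega'\in\Omega$ and put $r:=|b-b'-A'(x-x')|$. Then*

$$\|d(\omega)-d(\omega')\|\le\frac2\gamma\Big[\|c-c'\|+\Big(1+\frac K\eta\Big)\|A-A'\|+\|H-H'\|\,\|d(\omega)\|+(\gamma+\Gamma)\|x-x'\|+\sqrt{2\gamma r}\Big].$$

*Proof.* We first compare the two subproblems at the same value $t:=t(\omega)$. Let $(d,y,v)$ and $(d',y',v')$ be triples for $(\omega,t)$ and $(\omega',t)$, so that $d=d(\omega)$. Put $w:=(x+d)-(x'+d')$. We have

$$Hd-H'd'=H'w+(H-H')d-H'(x-x'),$$

$$A^Ty-A'^Ty'=(A-A')^Ty+A'^T(y-y').$$

Substituting these identities in (3.6) gives

$$\gamma\|w\|^2\le\zeta\|w\|-\langle y-y',A'w\rangle, \tag{4.2}$$

where $\zeta:=\|c-c'\|+\|A-A'\|+\|H-H'\|\,\|d\|+\Gamma\|x-x'\|$. Next,

$$(b+Ad)-(b'+A'd')=A'w+[b-b'-A'(x-x')]+(A-A')d .$$

Write $\alpha:=|y-y'|_0\|d\|$. By (3.5), (3.2), (3.8) and the bound $|y-y'|_0\le2$,

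$$-\langle y-y',A'w\rangle\le2r+\|A-A'\|\,\alpha-\frac{\gamma\eta^2}{4K^2}\,\alpha^2\le2r+\frac{K^2}{\gamma\eta^2}\|A-A'\|^2 .$$

The length of the step has dropped out, which is the purpose of (3.8). Solving the quadratic inequality (4.2), we obtain

$$\gamma\|w\|\le\zeta+\sqrt{2\gamma r}+(K/\eta)\|A-A'\| .$$

Finally, Lemma 3.7 and (3.8) give

$$\|d'-d(\omega')\|\le2|t(\omega)-t(\omega')|\le\eta\|d(\omega)-d(\omega')\| .$$

Since $\eta\le\frac12$, it follows that $\|d(\omega)-d(\omega')\|\le2\|d-d'\|\le2(\|w\|+\|x-x'\|)$. ∎

**COROLLARY 4.3.** *For each $\mu\in[0,1]$ and each $H$ with eigenvalues in $[\gamma,\Gamma]$, the map $x\mapsto d(x,\mu,H)$ is Lipschitz on $X$ with constant*

$$\Lambda:=\frac2\gamma\Big[\Big(2+\frac K\eta\Big)L+\gamma+\Gamma+\sqrt{\gamma L}\Big].$$

*Moreover, $\|d(x,\mu,H)-d(x,\mu',H)\|\le(2/\gamma)\|\nabla f(x)\|\,|\mu-\mu'|$.*

*Proof.* For the data of NLP, Taylor's formula gives $r\le\frac12L\|x-x'\|^2$. ∎

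*Remarks.* (1) Letting $\eta\downarrow0$ and using (2.5), we see that $\bar d$ is a locally uniform limit of continuous maps. Hence $\bar d$ is continuous on $\Omega$.

(2) For arbitrary perturbations of the value $b$, the square root in Theorem 4.1 cannot be avoided. Take $n=m=1$, $X=\mathbb R$, $C=\{0\}$, $c=0$, $H=1$, $A=a>0$ and $b=\pm a^2$. Then $\bar d=\mp a$. Any direction with relative error at most $\frac12$ therefore changes by at least $a$ when $b$ changes by $2a^2$.

## 5. THE ALGORITHM

*Initialization:* Choose $x_0\in X$, $\mu_0\in(0,1]$, and a step length $0<\tau\le\min\{1,\gamma/(2L)\}$. Put $\chi:=2\sqrt{\Gamma/\gamma}$.

*The Iteration:* Given $(x_i,\mu_i)$, choose a symmetric $H_i$ with eigenvalues in $[\gamma,\Gamma]$ and an estimate $\hat y_i$ with $|\hat y_i|_0\le1$. Compute $d_i:=d(x_i,\mu_i,H_i)$ and $d_i^0:=d(x_i,0,H_i)$, and set

$$x_{i+1}:=x_i+\tau d_i,\qquad \mu_{i+1}:=\frac{\mu_i}{1+\max\{0,\ \|d_i^0\|-\chi\|d_i\|\}} .$$

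*Remarks.* (1) Suppose that $H_i$ and $\hat y_i$ are constant. By Corollary 4.3, the whole iteration $(x_i,\mu_i)\mapsto(x_{i+1},\mu_{i+1})$ is then a Lipschitz map on $X'\times[0,1]$, for any $X'\subset X$ on which $\nabla f$ is bounded. This includes $\mu=0$, which corresponds to an infinite penalty. We use a fixed step length because a backtracking search would introduce jumps.

(2) The idea of adjusting the penalty parameter by comparison with a pure feasibility step is taken from the steering rules of [6, 8].

## 6. CONVERGENCE

**THEOREM 6.1.** *Let $\{(x_i,\mu_i)\}$ be generated by the algorithm, and suppose that $f$ is bounded below on $\{x_i\}$.*

(1) *If $\lim\mu_i>0$, then every cluster point of $\{x_i\}$ is a Kuhn–Tucker point or a strong ES point.*

(2) *If $\lim\mu_i=0$, then $I:=\{i:\mu_{i+1}<\mu_i\}$ is infinite, and every cluster point of $\{x_i\}_{i\in I}$ is a Fritz John point or an ES point.*

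*In particular, if $\{x_i\}$ is bounded, it has a stationary cluster point.*

*Proof.* Let $\bar d_i$ and $\bar d_i^0$ be the exact directions corresponding to $d_i$ and $d_i^0$. Whenever a subsequence of $\{x_i\}$ converges to a point $\bar x$, we may assume that $H_i\to H$ along it.

(1) Let $f_*$ be a lower bound for $\{f(x_i)\}$, and put $P_i:=\mu_i(f(x_i)-f_*)+\varphi(x_i)\ge0$. Let $q_i$ be the function (2.3) for the data $(x_i,\mu_i,H_i)$. Since $\mu_{i+1}\le\mu_i$ and $h$ is convex and $1$-Lipschitz,

$$P_{i+1}-P_i\le\tau\big[\mu_i\nabla f(x_i)^Td_i+h(g(x_i)+g'(x_i)d_i)-\varphi(x_i)\big]+L\tau^2\|d_i\|^2\le\tau[q_i(d_i)-q_i(0)].$$

By Theorem 3.9(3) and (2.5), the right side is at most $-\frac14\tau\gamma\|\bar d_i\|^2$. Hence $\bar d_i\to0$ and $d_i\to0$. Since $\mu_{i+1}/\mu_i\to1$, the updating rule then forces $d_i^0\to0$, and so $\bar d_i^0\to0$. The claim follows from the continuity of $\bar d$ and Lemma 2.6.

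(2) Each $\mu_i$ is positive, so $I$ is infinite. For $i\in I$, Theorem 3.9(1) gives

$$\|\bar d_i^0\|>\tfrac65\sqrt{\Gamma/\gamma}\;\|\bar d_i\| . \tag{6.2}$$

Suppose that $g(x_i)+g'(x_i)\bar d_i\in C$. Comparing $\bar d_i^0$ with $\bar d_i$ in the subproblem with $\mu=0$ would give $\gamma\|\bar d_i^0\|^2\le\Gamma\|\bar d_i\|^2$, contrary to (6.2). By (2.2), a multiplier $\bar y_i$ for $\bar d_i$ therefore satisfies $|\bar y_i|_0=1$.

Let $x_i\to\bar x$ and $\bar y_i\to y$ along a subsequence of $I$. Both $\bar d_i$ and $\bar d_i^0$ tend to $\bar d(\bar x,0,H)$, and (6.2) shows that this limit is zero. Passing to the limit in (2.4), we find

$$y\in\partial h(g(\bar x)),\qquad |y|_0=1,\qquad -g'(\bar x)^Ty\in N(\bar x\,|\,X).$$

Thus $M_0(\bar x)\ne\{0\}$. ∎

## 7. THE OPTIMALITY OF THE LIPSCHITZ CONSTANT

In this section $|\cdot|$ is the $\ell_p$-norm, $X=\mathbb R^n$, $b=0$ and $H=I$. Once $C$ and $c$ are fixed, $\bar d$ is a function of $A$ alone. We call a map $A\mapsto\delta(A)$ an *$\eta$-accurate rule* if $\|\delta(A)-\bar d(A)\|\le\eta\|\bar d(A)\|$ for all $A$.

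Take $\gamma=\Gamma=1$. By Lemma 3.3 and Theorems 3.9 and 4.1, the modified direction is an $\eta$-accurate rule with Lipschitz constant at most $2(1+eK_p(m)/\eta)\le7K_p(m)/\eta$.

**THEOREM 7.1.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le p\le\infty$, $n\ge m+3$, $0<\eta\le\frac12$, $C=\{0\}$ and $c=-e_1$. For every $\eta$-accurate rule $\delta$ there are matrices $A\neq A'$, both with last column zero, such that*

$$\|\delta(A)-\delta(A')\|\ge c_0\,\frac{K_p(m)}{\eta}\,\|A-A'\| .$$

*If $p=\infty$ and $m\ge5$, the same holds for $C=\mathbb R^m_-$ and $c=-e_1+\frac23e_2$, with matrices whose second column is $-(1,\dots,1)^T$.*

The matrices in the last statement satisfy the Mangasarian–Fromovitz condition uniformly. So for the $\ell_\infty$-norm that qualification does not improve the order of the constant. We begin with a geometric lemma.

**LEMMA 7.2.** *There is an absolute constant $C_1$ such that, for all $p$ and $m$, one can find $1\le k\le m$ and a linear map $T:\mathbb R^k\to\mathbb R^m$ with*

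$$|Tw|\ge\|w\|\quad\text{and}\quad\operatorname{tr}(ST)\le C_1k\,\|S\|/K_p(m)$$

*for all $w\in\mathbb R^k$ and all linear $S:\mathbb R^m\to\mathbb R^k$. If $p\ge2$ and $m\ge5$, the convex hull of the rows of $T$ contains the Euclidean ball of radius $\frac74$.*

*Proof.* If $T_i$ denotes the $i$th row of $T$, then $\operatorname{tr}(ST)=\sum_i\langle Se_i,T_i\rangle$.

Let $p<2$. Kashin's theorem [13] provides an absolute constant $c_1>0$ and a subspace of $\mathbb R^m$ of dimension $k\ge m/2$ on which $\|u\|_1\ge c_1\sqrt m\,\|u\|_2$. On this subspace $|u|\ge c_1K_p(m)\|u\|_2$, by Hölder's inequality. Let $T$ be a Euclidean isometry of $\mathbb R^k$ onto the subspace, divided by $c_1K_p(m)$. Then

$$\operatorname{tr}(ST)\le\|S\|\sum_i\|T_i\|\le\frac{\sqrt{mk}\,\|S\|}{c_1K_p(m)}\le\frac{\sqrt2\,k\,\|S\|}{c_1K_p(m)} .$$

Let $p\ge2$. If $m<5$, then $K_p(m)<2$, and we take $k=1$ and $T=e_1$. Otherwise let $k:=\lfloor\min\{p,\log_5m\}\rfloor$, so that $K_p(m)^2\le6k$. The unit sphere of $\mathbb R^k$ has a $\frac12$-net $\{u_i\}$ with at most $5^k\le m$ points. Let the rows of $T$ be the vectors $2u_i$, completed by zero rows. Then $\max_i\langle T_i,w\rangle\ge\frac74\|w\|$, which proves the first inequality and the last assertion.

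For the trace we use the identity behind the little Grothendieck inequality. If $z$ is a standard Gaussian vector in $\mathbb R^k$, then $\mathbb E[z\operatorname{sign}\langle u_i,z\rangle]=\sqrt{2/\pi}\,u_i$. Let $\xi\in\mathbb R^m$ have the entries $\operatorname{sign}\langle u_i,z\rangle$, completed by zeros. Then $|\xi|\le5^{k/p}\le5$, and

$$\operatorname{tr}(ST)=\sqrt{2\pi}\;\mathbb E\langle S\xi,z\rangle\le13\sqrt k\,\|S\|\le13\sqrt6\,k\,\|S\|/K_p(m). \qquad∎$$

*Proof of Theorem 7.1.* Take $k$ and $T$ from Lemma 7.2 and put $\varepsilon:=2\eta\le1$. Write $d=(d_1,d_2,w,\dots)$ with $w\in\mathbb R^k$. For $v\in\mathbb R^m$ define

$$A_vd:=\varepsilon Tw-\varepsilon^2d_1v .$$

Then $\|A_v-A_{v'}\|=\varepsilon^2|v-v'|$. We claim that for every unit vector $z\in\mathbb R^k$,

$$\bar d(A_{Tz})=(1+\varepsilon^2)^{-1}(1,0,\varepsilon z,0,\dots,0). \tag{7.3}$$

This vector lies in the kernel of $A_{Tz}$. Since $|Tw|\ge\|w\|$, the Hahn–Banach theorem gives $\bar y$ with $|\bar y|_0\le1$ and $T^T\bar y=-z/(1+\varepsilon^2)$. Substitution shows that $c+\bar d+A_{Tz}^T\bar y=0$, so (2.4) holds and (7.3) is proved.

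Let $\beta$ be the Lipschitz constant of $\delta$ on the matrices $A_v$; we may assume that it is finite. Let $F(v)$ be the $w$-component of $\delta(A_v)$, divided by $\varepsilon$. Then $F:\mathbb R^m\to\mathbb R^k$ is $\varepsilon\beta$-Lipschitz. By (7.3) and the accuracy of $\delta$, every unit vector $z$ satisfies

$$\langle F(Tz),z\rangle\ge\frac1{1+\varepsilon^2}-\frac1{2\sqrt{1+\varepsilon^2}}\ge\frac12-\frac1{2\sqrt2}>\frac17 .$$

After convolution with a sufficiently narrow mollifier on $\mathbb R^m$, we may suppose that $F$ is smooth, is still $\varepsilon\beta$-Lipschitz, and satisfies $\langle F(Tz),z\rangle\ge\frac17$ on the unit sphere.

By the divergence theorem, the mean of $\operatorname{tr}(F'(Tz)T)$ over the unit ball of $\mathbb R^k$ equals $k$ times the mean of $\langle F(Tz),z\rangle$ over the sphere. Hence some derivative $S=F'(Tz)$ satisfies $\operatorname{tr}(ST)\ge k/7$. Since $\|S\|\le\varepsilon\beta$, Lemma 7.2 yields

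$$\beta\ge\frac{K_p(m)}{14\,C_1\eta}.$$

This proves the first statement, with any $c_0<1/(14C_1)$.

For the second statement, subtract $d_2(1,\dots,1)^T$ from $A_vd$. By the last assertion of Lemma 7.2, the vector $\bar y$ above can be chosen nonnegative with $\sum_i\bar y_i=\frac23$. Then (2.4) holds again, so (7.3) remains valid. The rest of the argument is unchanged. ∎

*Remarks.* (1) Accuracy was used only at the matrices $A_{Tz}$, where (7.3) also solves (1.1). The bound therefore applies equally to rules that approximate the Wilson–Han–Powell direction.

(2) The bound carries over to the dependence on $x$, for any method whose direction on $X=\mathbb R^n$ is determined by $(c,b,A,H)$. Given $A$ and $A'$ from the theorem, put $a:=\|A'-A\|$ and

$$f(x):=c^Tx,\qquad g(x):=Ax+a^{-1}x_n(A'-A)x .$$

Then $g'$ is $2$-Lipschitz. The function $g$ vanishes at $0$ and at $ae_n$, and its Jacobians at these points are $A$ and $A'$.

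(3) We do not know whether Theorem 4.1 gives the optimal order for every norm.

## 8. LIPSCHITZ SELECTIONS FROM THE CONSTRAINT REGION

The modified direction may violate the linearized constraints slightly, even when they are consistent. Projecting it onto them would reintroduce the difficulty of Robinson's example. We now show that, for Euclidean norms, the projection can be replaced by a retraction that is Lipschitz in the data. The results of this section are existence statements.

**THEOREM 8.1.** *Let $V$ and $W$ be real Hilbert spaces and let $U\subset V$ be convex. Let $D:U\rightrightarrows W$ have convex graph and nonempty closed values, and suppose that*

$$D(v)\subset D(v')+\ell\|v-v'\|\mathbb B\qquad\text{for all } v,v'\in U .$$

*Then every $\ell$-Lipschitz selection $s_0$ of $D$ on a nonempty convex set $U_0\subset U$ extends to an $\ell$-Lipschitz selection on $U$. In particular, an $\ell$-Lipschitz selection passes through each point of the graph.*

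*Proof.* Fix distinct points $v_1,\dots,v_k\in U$, with $k\ge2$, such that $I_0:=\{i:v_i\in U_0\}$ is nonempty. Consider tuples $u=(u_1,\dots,u_k)$ of points in the convex hull of the $v_j$, with $u_i=v_i$ for $i\in I_0$. Call $s\in W^k$ *admissible for $u$* if $s_i\in D(u_i)$ for all $i$ and $s_i=s_0(v_i)$ for $i\in I_0$.

*Step 1: an inequality for weighted sums.* Let $a_{ij}=a_{ji}>0$ for $i\ne j$. For a tuple $z$ in either Hilbert space, put

$$E(z):=\sum_{i<j}a_{ij}\|z_i-z_j\|^2,\qquad a_i:=\sum_{j\ne i}a_{ij},\qquad\bar z_i:=a_i^{-1}\sum_{j\ne i}a_{ij}z_j .$$

For each $i$,

$$E(z)=a_i\|z_i-\bar z_i\|^2+\text{terms not involving } z_i. \tag{8.2}$$

Define

$$J(u):=\inf\{E(s): s\text{ admissible for }u\}-\ell^2E(u).$$

We show that $J(v)\le0$, where $v=(v_1,\dots,v_k)$. This is clear if all indices belong to $I_0$, so assume otherwise.

Fix $i\notin I_0$, and let $u'$ arise from $u$ by replacing $u_i$ with $\bar u_i$. Let $s'$ be admissible for $u'$. Since the graph is convex, $\bar s'_i\in D(\bar u_i)$. Hence there is $s_i\in D(u_i)$ with $\|s_i-\bar s'_i\|\le\ell\|u_i-\bar u_i\|$. Replacing $s_i'$ by $s_i$ gives a tuple $s$ that is admissible for $u$. Applying (8.2) in both spaces,

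$$E(s)-E(s')\le a_i\|s_i-\bar s_i'\|^2\le\ell^2a_i\|u_i-\bar u_i\|^2=\ell^2[E(u)-E(u')].$$

Therefore

$$J(u)\le J(u'). \tag{8.3}$$

Starting from $v$, repeat this replacement, each time at an index $i\notin I_0$ that maximizes $a_i\|u_i-\bar u_i\|^2$. These maxima are the successive decrements of $E\ge0$, so they tend to zero. The tuples remain in a compact set. A subsequence thus converges to a tuple $u^*$ with $u_i^*=\bar u_i^*$ for all $i\notin I_0$.

All weights are positive, so every linear functional attains its maximum over $u_1^*,\dots,u^*_k$ at an index in $I_0$. Each $u_i^*$ therefore lies in the convex hull of $\{v_j:j\in I_0\}$, which is contained in $U_0$. The tuple $s^*:=(s_0(u_i^*))_i$ is admissible for $u^*$ and satisfies $E(s^*)\le\ell^2E(u^*)$.

By the Lipschitz property of $D$, the tuples of the subsequence have admissible tuples converging to $s^*$. Hence $\limsup J\le0$ along the subsequence, and (8.3) gives $J(v)\le0$.

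*Step 2: from sums to pairs.* The functions

$$\psi_{ij}(s):=\|s_i-s_j\|^2-\ell^2\|v_i-v_j\|^2,\qquad i<j,$$

are convex and bounded below, and the tuples admissible for $v$ form a convex set. Let $\varepsilon>0$, and suppose that no admissible $s$ has $\psi_{ij}(s)<\varepsilon$ for all pairs. Separate the convex set of vectors that dominate some $(\psi_{ij}(s))$ from the set of vectors with all entries below $\varepsilon$. This gives weights $a_{ij}\ge0$ with sum $1$ such that

$$\sum_{i<j} a_{ij}\psi_{ij}(s)\ge\varepsilon\qquad\text{for all admissible } s .$$

Because the $\psi_{ij}$ are bounded below, we may increase all the weights slightly and keep the sum at least $\varepsilon/2$. This contradicts Step 1. So for each $\varepsilon>0$ some admissible $s$ has $\psi_{ij}(s)<\varepsilon$ for all pairs.

*Step 3: compactness.* Fix $v_0\in U_0$. For $v\in U_0$ let $Z_v:=\{s_0(v)\}$. For the other $v\in U$, let $Z_v$ be the part of $D(v)$ within distance $\ell\|v-v_0\|+1$ of $s_0(v_0)$. The product $\prod_vZ_v$ is compact for the weak topologies. For $v,v'\in U$ and $0<\varepsilon\le1$, the condition

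$$\|s(v)-s(v')\|^2\le\ell^2\|v-v'\|^2+\varepsilon$$

defines a closed subset of this product. By Step 2, applied to finite sets containing $v_0$, these subsets have the finite intersection property. A point common to all of them is the required selection. ∎

*Remark.* The space $V$ cannot be replaced by an arbitrary Banach space. Identify the bounded closed convex subsets of $W$ with their support functions, in the supremum norm on the unit ball. The multifunction sending each such function to its set has convex graph and is $1$-Lipschitz. It has no Lipschitz selection when $W$ is infinite-dimensional [17].

**COROLLARY 8.4.** *Let $D$ be as in Theorem 8.1, with $U$ nonempty and $\ell>0$. There is a map $R:U\times W\to W$ such that $R(v,u)\in D(v)$, $R(v,u)=u$ whenever $u\in D(v)$, and*

$$\|R(v,u)-R(v',u')\|^2\le\ell^2\|v-v'\|^2+\|u-u'\|^2 .$$

*Proof.* Give $V\times W$ the Hilbert norm $(\ell^2\|v\|^2+\|u\|^2)^{1/2}$. The multifunction $(v,u)\mapsto D(v)$ is $1$-Lipschitz and has convex graph. On the convex set $\operatorname{graph}D$ it has the $1$-Lipschitz selection $(v,u)\mapsto u$. Apply Theorem 8.1. ∎

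The usual contraction argument now extends this to systems whose graph is not convex.

**COROLLARY 8.5.** *Let $V$ and $W$ be Hilbert spaces, let $C\subset V$ and $Z\subset W$ be closed and convex, and let $\Delta>0$ bound the diameter of $Z$. Let $G:W\to V$ be continuous and affine, with $\sigma\mathbb B\subset C-G(Z)$ for some $\sigma>0$. Let $P$ be a subset of a normed space, and let $e:P\times Z\to\frac\sigma2\mathbb B$ satisfy*

$$\|e(x,z)-e(x',z')\|\le L_e\|x-x'\|+\frac\sigma{4\Delta}\|z-z'\| .$$

*Put $S(x):=\{z\in Z:G(z)+e(x,z)\in C\}$. Then there is a map $\Pi:P\times W\to Z$ such that $\Pi(x,u)\in S(x)$, $\Pi(x,u)=u$ whenever $u\in S(x)$, and*

$$\|\Pi(x,u)-\Pi(x',u')\|\le2\|u-u'\|+\frac{4\Delta L_e}\sigma\|x-x'\| .$$

*Proof.* The multifunction $D(v):=\{z\in Z:G(z)+v\in C\}$ has closed convex graph and is nonempty-valued on $\sigma\mathbb B$. Following Robinson [18], we check that it is Lipschitz on $U:=\frac\sigma2\mathbb B$ with constant $\ell:=2\Delta/\sigma$.

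Let $v\ne v'$ lie in $U$ and let $z\in D(v)$. Prolong the segment from $v$ to $v'$ by the length $\sigma/2$ to reach a point $v''\in\sigma\mathbb B$, and pick $z''\in D(v'')$. Then $v'=(1-\lambda)v+\lambda v''$ with $0<\lambda\le2\|v-v'\|/\sigma$. The point $(1-\lambda)z+\lambda z''$ lies in $D(v')$, within distance $\ell\|v-v'\|$ of $z$.

Let $R$ be given by Corollary 8.4. The map $z\mapsto R(e(x,z),u)$ is a contraction of $Z$ with factor $\frac12$. Define $\Pi(x,u)$ to be its fixed point. This point lies in $S(x)$, and it equals $u$ if $u\in S(x)$. The difference $w$ of two such fixed points satisfies

$$\|w\|\le\|u-u'\|+\ell L_e\|x-x'\|+\tfrac12\|w\|,$$

which is the stated estimate. ∎

We return to NLP. Let $\bar x$ be feasible with $M_0(\bar x)=\{0\}$. Then for some $\sigma>0$,

$$\sigma\mathbb B\subset C-g(\bar x)-g'(\bar x)[(X-\bar x)\cap\mathbb B]. \tag{8.6}$$

Indeed, the set on the right is convex and contains the origin, and a nonzero normal to it at the origin would belong to $M_0(\bar x)$.

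**THEOREM 8.7.** *Let $|\cdot|$ be the Euclidean norm, and let the feasible point $\bar x$ satisfy (8.6). Let $\beta$ bound $\|\nabla f\|+\|g'\|$ on $X\cap(\bar x+\mathbb B)$, and put*

$$\rho:=1+\beta/\gamma,\qquad r:=\min\{1,\ \sigma/(8\rho L)\}.$$

*Fix $\mu$, $H$ and $\eta$, and let $\Lambda$ be the constant of Corollary 4.3 with $K=1$. Then there is a map $\tilde d$ on $X\cap(\bar x+r\mathbb B)$ such that*

(1) *$\tilde d(x)$ satisfies the constraints of (1.1) for every $x$;*

(2) *$\tilde d$ is Lipschitz with constant $3+2\Lambda+24\rho^2L/\sigma$;*

(3) *$\|\tilde d(x)-\bar d\|\le2\eta\|\bar d\|$ whenever $\bar d=\bar d(x,\mu,H)$ satisfies the constraints of (1.1).*

*Proof.* We apply Corollary 8.5 with $P:=X\cap(\bar x+r\mathbb B)$, $Z:=X\cap(\bar x+\rho\mathbb B)$, $\Delta:=2\rho$, and

$$G(z):=g(\bar x)+g'(\bar x)(z-\bar x),\qquad e(x,z):=g(x)+g'(x)(z-x)-G(z).$$

Taylor's formula gives $|e|\le\frac12Lr^2+Lr\rho\le\sigma/2$. The map $e$ is Lipschitz in $z$ with constant $Lr\le\sigma/(4\Delta)$. Moreover,

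$$|e(x,z)-e(x',z)|\le L\|x-x'\|\big(\tfrac12\|x-x'\|+\|z-x\|\big)\le3\rho L\|x-x'\| .$$

The hypotheses therefore hold with $L_e=3\rho L$. Define

$$\tilde d(x):=\Pi\big(x,\ x+d(x,\mu,H)\big)-x .$$

Assertions (1) and (2) follow from Corollaries 8.5 and 4.3.

By (2.5), the point $x+\bar d$ lies in $Z$. Under the hypothesis of (3) it lies in $S(x)$, and so it is fixed by $\Pi(x,\cdot)$. Hence

$$\|\tilde d(x)-\bar d\|\le2\|d(x,\mu,H)-\bar d\|\le2\eta\|\bar d\|. \qquad∎$$
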